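\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{The price of Hilbert kernel interpolation\\ is the Bayes risk divided by $\ln n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert kernel estimator interpolates noisy data, has no tuning parameter, and is consistent. Mitra and Sire found that its mean squared error at a fixed point behaves as $\sigma^2(x)/\ln n$. We show that this is one case of a law that does not depend on the loss: the test risk of the Hilbert rule is $\mathcal R^*+(\mathcal R^*+o(1))/\ln n$, where $\mathcal R^*$ is the Bayes risk. We prove the law for bounded losses that vanish on perfect predictions and have unique Bayes actions, under weak summability conditions, and we identify the constant when there are ties. It holds pointwise and, for compactly supported inputs whose density is bounded and almost everywhere positive on the support, almost surely for the integrated risk. We also give bounds valid at every sample size. For classification, the exact pointwise equivalent replaces the known bound of order $(\ln n)^{-1/2}$, and it holds almost everywhere as soon as the input has a density. For squared loss with unbounded labels, we find the necessary and sufficient condition for the $\sigma^2(x)/\ln n$ law. It shows that continuity of the regression function, under which that law was originally stated, is not enough.
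\end{abstract}

A predictor that reproduces every noisy training label can still approach the Bayes risk. The simplest example is the Hilbert kernel estimator~\cite{DGK}, which averages all the labels with weights proportional to the inverse $d$-th power of the distance, $d$ being the input dimension. Since nothing in it is tuned, its excess risk depends only on the data distribution and the sample size $n$. It is therefore a natural place to ask exactly how much interpolation costs.

Mitra and Sire~\cite{MS} gave the first sharp answer. Their main theorem says that the excess squared error at a point $x$ is equivalent to $\sigma^2(x)/\ln n$, where $\sigma^2(x)$ is the noise variance. That result concerns one loss, one test point, and an average over training sets. A user of the method has a single training set, is evaluated on random test points, and often has another loss in mind, such as a misclassification cost or a quantile loss.

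We remove these three restrictions. The starting point is that $\sigma^2(x)$ is also the Bayes risk at $x$, and it is this reading of the formula that extends to other losses. We first review earlier work and summarize the results. The Methods section contains the assumptions and the precise statements, and the appendix contains the proofs.

\section*{Results and discussion}

\subsection*{The Hilbert rule and what is known about it}

For training data $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in\R^d$, and a loss $\ell(a,y)$, set
\begin{equation}\label{rule}
w_i(x)=\frac{|x-X_i|^{-d}}{\sum_{j=1}^n|x-X_j|^{-d}},\qquad
\hat a_n(x)\in\operatorname*{arg\,min}_a\ \sum_{i=1}^n w_i(x)\,\ell(a,Y_i).
\end{equation}
We call $\hat a_n$ the \emph{Hilbert rule}. This way of turning local weights into decisions is that of Stone~\cite{Stone}. Squared loss gives the Hilbert kernel estimator $\hat f_n(x)=\sum_iw_i(x)Y_i$, zero--one loss gives a weighted vote, and absolute loss gives a weighted median. At $x=X_i$ all the weight is on $Y_i$, so the rule interpolates.

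Inverse distance weights go back to Shepard~\cite{Shepard}. Devroye, Gy\"orfi and Krzy\.zak~\cite{DGK} proved that $\hat f_n$ is weakly consistent for bounded labels and any input density, and that pointwise almost sure convergence fails. Wang and Scott~\cite{WS} extended weak consistency to manifolds. Barzilai, Kornowski and Shamir~\cite{BKS} showed that exponents other than $d$ lead to tempered or catastrophic overfitting. Singular kernels with a bandwidth can attain minimax rates~\cite{BRT,CST}, whereas the lack of rates for the bandwidth-free kernel is remarked on in~\cite{BMR,CST}. The best quantitative results we know for that kernel remain the pointwise ones of~\cite{MS}: the equivalent $\sigma^2(x)/\ln n$ for regression (their Theorem~8), and the upper bound $(2+o(1))\sigma(x)/\sqrt{\ln n}$ for binary classification (their Theorem~9).

\subsection*{One law for general losses}

Our results are as follows, each under the hypotheses given in Methods.
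\begin{itemize}
\item Let $A_x^*$ be the set of Bayes actions at $x$. The expected excess risk at $x$ is $(c(x)+o(1))/\ln n$ (Theorem~\ref{thm:loss}), where
\begin{equation}\label{c}
c(x)=\E\Bigl[\min_{a\in A_x^*}\ell(a,Y)-\min_{a}\ell(a,Y)\Bigm|X=x\Bigr].
\end{equation}
If the Bayes action is unique and $\min_a\ell(a,y)=0$ for all $y$, then $c(x)$ is the Bayes risk at $x$. No convexity, differentiability or margin condition is used.

\item The law holds almost surely for the risk on a fresh test point (Theorem~\ref{thm:global}, and Theorem~\ref{thm:globalsq} for unbounded labels). In the case just described,
\begin{equation}\label{law}
\mathcal R(\hat a_n)=\mathcal R^*+\frac{\mathcal R^*+o(1)}{\ln n}\qquad\text{almost surely.}
\end{equation}
The density need not be continuous or bounded away from zero. An upper bound of the same order holds at every $n\ge2$.

\item For classification with finitely many classes, the pointwise law holds almost everywhere whenever $X$ has a density (Theorem~\ref{thm:class}). With two classes and $f(x)=\P(Y=1\mid X=x)\neq1/2$, the constant is $\min\{f(x),1-f(x)\}$.

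\item For squared loss, the law $\sigma^2(x)/\ln n$ holds if and only if a truncated singular integral of the regression function is $o(\sqrt{\ln n})$ (Theorem~\ref{thm:sq}). This both extends and corrects Theorem~8 of~\cite{MS}.
\end{itemize}
Equation~\eqref{law} can be compared with the factor of at most two lost by the nearest neighbor classifier~\cite{CH}, which also interpolates.

Here is a heuristic for Eq.~\eqref{c}. The risk comes from rare samples in which one label $y$ receives a weight $w$ of order one. This has probability about $dw/(w^2\ln n)$, and the other labels average out. Write $r_x(a)=\E[\ell(a,Y)\mid X=x]$ and $H(w)=\min_a[(1-w)r_x(a)+w\ell(a,y)]$. The minimizer has excess risk $H(w)-wH'(w)-H(0)$. After division by $w^2$ this is the derivative of $-(H(w)-H(0))/w$. Its integral over $(0,1)$ is $H'(0)+H(0)-H(1)$, which is the difference of minima in Eq.~\eqref{c}. The proof has to show that the other labels contribute only $o(1/\ln n)$, although they fluctuate on the scale $1/\ln n$ and the minimizer may be discontinuous.

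\section*{Conclusion}

To first order, Hilbert interpolation multiplies the Bayes risk by $1+1/\ln n$, in every dimension and for every loss covered by Eq.~\eqref{law}. The result has limits. Squared loss is the only unbounded loss we treat. The integrated law can also fail for inputs with heavy tails, as an example below shows, and we do not determine which tails preserve it.

\section*{Methods}

\subsection*{Definitions, assumptions, and problem setup}

\noindent\textbf{Inputs.} The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, with $Y$ in a standard Borel space. The law $\mu$ of $X$ has a density $\rho$, and we fix a regular conditional law of $Y$ given $X$. Throughout, $n\ge2$, $L=\ln n$, $B(x,r)$ is an open ball, and $V_d$ is the volume of $B(0,1)$. For a test point $x$ let
\[
U=\frac1{V_d|X-x|^d},\qquad m(x)=\sup_{u>0}u\,\P(U>u),\qquad \Lambda_n(x)=\E\min(U,n),
\]
and define $U_i$ from $X_i$ in the same way. The quantity $u\P(U>u)$ is the mean of $\rho$ over the ball of volume $1/u$ centered at $x$, so $m(x)\le\|\rho\|_\infty$. We call $x$ \emph{regular} if $u\P(U>u)\to\rho(x)\in(0,\infty)$ as $u\to\infty$; then $m(x)<\infty$. Continuity points of $\rho$ with $\rho(x)>0$ are regular. By Lebesgue's differentiation theorem, so is $\mu$-almost every point.

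\medskip
\noindent\textbf{Squared loss.} For real labels, let $f$ and $\sigma^2$ be the conditional mean and variance. We use two conditions at $x$.
\begin{itemize}
\item $C_{\rm Local}$: $\E[(Y-f(x))^2\mid X\in B(x,r)]\to\sigma^2(x)<\infty$ as $r\to0$.
\item $C_{\rm Growth}$: $\E[w_1(x)^2Y_1^2]<\infty$ for some sample size $n_0$.
\end{itemize}
If $\E Y^2<\infty$, both hold $\mu$-almost everywhere; for the first, apply Lebesgue's theorem to $\rho$, $\rho f$ and $\rho(f^2+\sigma^2)$. Both also follow from the hypotheses of~\cite[Theorem~8]{MS} (see Section~\ref{app:sq}).

\medskip
\noindent\textbf{Bounded losses.} The actions form a compact metric space $A$. A \emph{bounded loss} is a function $\ell(a,y)\in[0,1]$, continuous in $a$ and measurable in $y$. We view $\ell_y=\ell(\cdot,y)$ as an element of the separable Banach space $C(A)$, with supremum norm $\|\cdot\|$. Put
\[
r_x=\E[\ell_Y\mid X=x],\qquad e_x=r_x-\min_Ar_x,\qquad A_x^*=\{a:e_x(a)=0\}.
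\]
Ties in Eq.~\eqref{rule} are broken in any measurable way. The test risk, the Bayes risk and their difference are
\[
\mathcal R(\hat a_n)=\int r_x(\hat a_n(x))\,\mu(dx),\qquad \mathcal R^*=\int\min_Ar_x\,\mu(dx),\qquad \mathcal E_n=\mathcal R(\hat a_n)-\mathcal R^*.
\]
Thus $\mathcal E_n$ is a random variable, determined by the training set.

Let $Q_x$ be the law of $\ell_Y$ given $X=x$. Let $\omega(x,z)$ be the Wasserstein distance between $Q_x$ and $Q_z$, that is, the least value of $\E\|\zeta-\zeta'\|$ over couplings $(\zeta,\zeta')$ of the two laws. With $\zeta_1,\zeta_2,\dots$ independent of law $Q_x$, define
\[
K(x)=\E[U\omega(x,X)],\qquad
\Gamma(x)=\sum_{k\ge1}\frac{\delta_k(x)}k,\qquad
\delta_k(x)=\E\Bigl\|\frac1k\sum_{i=1}^k\zeta_i-r_x\Bigr\|.
\]

Finiteness of $K$ is a weak smoothness condition. The distance $\omega(x,z)$ is at most the total variation distance between the conditional laws of $Y$, which is $|f(x)-f(z)|$ for binary labels. If $\rho$ is bounded and $\omega(x,z)\le\omega_0(|x-z|)$ with $\int_0^1\omega_0(r)\,dr/r<\infty$, then $K$ is bounded. Any H\"older modulus qualifies.

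Finiteness of $\Gamma$ is a weak complexity condition. Suppose that for every $\epsilon\in(0,1)$ we can cover $A$ by $\exp(C\epsilon^{-q})$ sets on each of which all the $\ell_y$ oscillate by at most $\epsilon$. Hoeffding's inequality gives $\delta_k\le2\epsilon+\sqrt{(\ln2+C\epsilon^{-q})/(2k)}$, so $\delta_k$ decays as a power of $k$ and $\Gamma$ is bounded. This covers every finite $A$, and every loss that is uniformly H\"older in $a$ on a compact subset of a Euclidean space. Cost-sensitive classification and quantile regression with bounded labels are examples.

\medskip
\noindent\textbf{Conditions for the integrated risk.} Let $\Sigma$ be the closed support of $\mu$.
\begin{itemize}
\item $C_{\rm Supp}$: $\Sigma$ is compact and $\rho$ is bounded.
\item $C_{\rm Pos}$: $\rho>0$ Lebesgue-almost everywhere on $\Sigma$, and $K$ is bounded on $\Sigma$.
\item $C_{\rm Mass}$: for some $c_0>0$, $\mu(B(x,r))\ge c_0r^d$ for all $x\in\Sigma$ and $r\le1$; and $\int K\,d\mu<\infty$.
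\end{itemize}
The last two are alternatives. The condition $C_{\rm Pos}$ lets the density approach zero at any speed. The condition $C_{\rm Mass}$ lets a piecewise H\"older conditional law jump across a compact smooth hypersurface, near which $K$ grows only logarithmically.

\subsection*{The distribution of the weights}

We begin with the weights, writing $w_{\max}=\max_iw_i(x)$. The proof is in Section~\ref{app:weights}.

\begin{theorem}\label{thm:weights}
At a regular point $x$, $n\ln(n)\,w_1(x)\to U_1/\rho(x)$ in probability. For $0<t<1$,
\[
\lim_{n\to\infty}n\ln(n)\,\P(w_1(x)>t)=\lim_{n\to\infty}\ln(n)\,\P(w_{\max}>t)=\frac{1-t}t.
\]
\end{theorem}

Mitra and Sire computed the moments of the weights. They conjectured a scaling form at the scale $1/(n\ln n)$, and derived the first tail formula from it heuristically. Theorem~\ref{thm:weights} confirms both at the level of distribution functions.

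\subsection*{A necessary and sufficient condition for the regression law}

Define $\kappa_n(x)=\E[(f(X)-f(x))\min(U,n)]$. In Section~\ref{app:sq} we prove:

\begin{theorem}\label{thm:sq}
Let $x$ be regular and satisfy $C_{\rm Local}$ and $C_{\rm Growth}$; if $\E Y^2<\infty$, this is true of $\mu$-almost every $x$. Then
\begin{equation}\label{sq}
\E\bigl[(\hat f_n(x)-f(x))^2\bigr]=\frac{\sigma^2(x)+o(1)}{\ln n}+(1+o(1))\Bigl(\frac{\kappa_n(x)}{\rho(x)\ln n}\Bigr)^2.
\end{equation}
Hence $\ln(n)\,\E[(\hat f_n(x)-f(x))^2]\to\sigma^2(x)$ if and only if $\kappa_n(x)=o(\sqrt{\ln n})$.
\end{theorem}

The condition holds if $|f(z)-f(x)|=o(|\ln|z-x||^{-1/2})$, and in particular in the H\"older case of~\cite[Theorem~5]{MS}. It does not follow from continuity. Let $X$ be uniform on the ball of unit volume centered at $x$, so that $\P(U>u)=1/u$ for $u\ge1$. Let $f(X)=(1+\ln U)^{-1/4}$, with $f(x)=0$, and add independent standard Gaussian noise. Then $f$ is bounded and continuous, and
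\[
\kappa_n(x)=\int_0^n\E[f(X);U>u]\,du\sim\tfrac43(\ln n)^{3/4}.
\]
The risk is therefore equivalent to $\frac{16}9(\ln n)^{-1/2}$. So Theorems~6 and~8 of~\cite{MS} do not hold as stated for merely continuous $f$. The estimate $|\chi_2(x,t)|=o(\ln(1/t))$ in their proof makes the bias term $o(1)$, rather than $o(1/\ln n)$.

\subsection*{Asymptotic equivalent for a general loss}

The central result is proved in Section~\ref{app:loss}.

\begin{theorem}\label{thm:loss}
Let $\ell$ be a bounded loss, and let $x$ be regular with $K(x)<\infty$ and $\Gamma(x)<\infty$. Then, with $c(x)$ as in Eq.~\eqref{c},
\begin{equation}\label{point}
\lim_{n\to\infty}\ln(n)\,\E\bigl[e_x(\hat a_n(x))\bigr]=c(x).
\end{equation}
Moreover, for every $n\ge2$,
\begin{equation}\label{finite}
\E\bigl[e_x(\hat a_n(x))\bigr]\le\frac{3+16\,m(x)(1+2\Gamma(x))+8K(x)}{\Lambda_n(x)}.
\end{equation}
\end{theorem}

Since $\Lambda_n(x)\sim\rho(x)\ln n$, the bound has the right order whenever $c(x)>0$.

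\subsection*{Exact rate for classifiers}

With finitely many actions, the condition on $K$ can be dropped (Section~\ref{app:class}).

\begin{theorem}\label{thm:class}
Let $A$ be finite and $\ell$ a bounded loss. Then Eq.~\eqref{point} holds at every regular $x$ such that $\E[\omega(x,X)\mid X\in B(x,r)]\to0$ as $r\to0$. For every law of $(X,Y)$ such that $X$ has a density, $\mu$-almost every $x$ has these properties.
\end{theorem}

For zero--one loss, $c(x)=\P(Y\notin A_x^*\mid X=x)$. With two classes, the theorem applies wherever $\rho$ and $f$ are continuous and $\rho(x)>0$, so it covers the setting of~\cite[Theorem~9]{MS}.

\subsection*{Almost sure equivalent for the integrated risk}

The last two theorems are proved in Section~\ref{app:global}.

\begin{theorem}\label{thm:global}
Let $\ell$ be a bounded loss. Assume $C_{\rm Supp}$, and that $\Gamma$ is bounded on $\Sigma$.
\begin{itemize}
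\item[(a)] Under either $C_{\rm Pos}$ or $C_{\rm Mass}$,
\[
\ln(n)\,\mathcal E_n\to\int c\,d\mu\quad\text{almost surely},\qquad\text{and}\qquad \ln(n)\,\E\mathcal E_n\to\int c\,d\mu.
\]
In particular, Eq.~\eqref{law} holds if $A_x^*$ is a single point for $\mu$-almost every $x$ and $\min_a\ell(a,y)=0$ for all $y$.
\item[(b)] If $K$ is bounded on $\Sigma$, then for all $n\ge2$ and $0<\delta<1$ we have $\E\mathcal E_n\le C/\ln n$ and, with probability at least $1-\delta$,
\[
\mathcal E_n\le \frac C{\ln n}+C\ln(n)\sqrt{\frac{\ln(1/\delta)}n}.
\]
The constant $C$ depends only on $d$, the diameter of $\Sigma$, and the bounds on $\rho$, $\Gamma$ and $K$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:globalsq}
Let $Y$ be real, with $f$ and $\sigma$ bounded. Assume $C_{\rm Supp}$ and one of $C_{\rm Pos}$, $C_{\rm Mass}$, with $K$ replaced by $K_f(x)=\E[U|f(X)-f(x)|]$. Then
\[
\ln(n)\,\E\int(\hat f_n-f)^2d\mu\to\E\sigma^2(X).
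\]
If also $\E|Y|^p<\infty$ for some $p>4$, then $\ln(n)\int(\hat f_n-f)^2d\mu\to\E\sigma^2(X)$ almost surely.
\end{theorem}

Compactness of $\Sigma$ cannot simply be omitted. Section~\ref{app:tail} gives a density on $[0,\infty)$ and a bounded Lipschitz $f$ for which the pointwise law holds at every $x>0$ but the conclusion of Theorem~\ref{thm:globalsq} fails.

\appendix
\section{Proofs of the theorems}

\subsection{Preliminaries}

Until Section~\ref{app:global}, $x$ is a fixed regular point, and we write $\rho,m,\Lambda_n,K,\Gamma,w_i$ for the values at $x$. The notation $\E[Z;F]$ means $\E[Z\one_F]$. Put
\[
u_i=U_i/n,\qquad S=\sum_{i=1}^nu_i,\qquad \Omega_n=\{S\ge\Lambda_n/2\},\qquad N(t)=\#\{i:u_i>t\}.
\]
Then $w_i=u_i/S$. The variable $N(t)$ is binomial, so
\begin{equation}\label{count}
\E N(t)\le m/t,\qquad \E[N(t)(N(t)-1)]\le m^2/t^2.
\end{equation}

\begin{lemma}\label{lem:S}
(i) $\Lambda_n\sim\rho L$, and $\P(\Omega_n^c)\le\ee^{-\Lambda_n/8}$. The latter is at most $3/\Lambda_n$, and is $o(1/L)$.

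(ii) Let $Z,Z_1,Z_2,\dots\ge0$ be i.i.d.\ with $u\P(Z>u)\to\theta\in[0,\infty)$. For every $\epsilon>0$,
\[
\limsup_{n\to\infty}L\,\P\Bigl(\Bigl|\frac1{nL}\sum_{i=1}^nZ_i-\theta\Bigr|>\epsilon\Bigr)\le\theta\,(1+2/\epsilon^2).
\]
In particular, $S/L\to\rho$ in probability.
\end{lemma}

The last assertion is the known consistency of the Hilbert density estimate~\cite{DK}.

\begin{proof}
(i) The equivalent follows from $\Lambda_n=\int_0^n\P(U>u)\,du$. The variables $\min(u_i,1)$ are independent, lie in $[0,1]$, and their sum has mean $\Lambda_n$. Chernoff's lower tail bound applies.

(ii) The probability that some $Z_i$ exceeds $nL$ is at most $(\theta+o(1))/L$. The variable $(nL)^{-1}\sum_i\min(Z_i,nL)$ has mean $L^{-1}\int_0^{nL}\P(Z>u)\,du\to\theta$. Its variance is at most
\[
\frac2{nL^2}\int_0^{nL}u\P(Z>u)\,du=\frac{2\theta+o(1)}L.
\]
Chebyshev's inequality concludes.
\end{proof}

\subsection{The distribution of the weights}\label{app:weights}

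We prove Theorem~\ref{thm:weights}. The first claim follows from $nLw_1=U_1L/S$.

Let $M_t=\#\{i:w_i>t\}$, so $M_t\le1/t$ and $\E[M_t;\Omega_n^c]=o(1/L)$. On $\Omega_n$ we have $M_t\le N(t\Lambda_n/2)$. Hence, by Eq.~\eqref{count},
\begin{equation}\label{Mt}
\E[M_t;\Omega_n]\le\frac{2m}{t\Lambda_n},\qquad \E[M_t(M_t-1);\Omega_n]=O(L^{-2}).
\end{equation}
Condition on $S'=S-u_1$, which is independent of $u_1$. This gives $L\,\E[M_t;\Omega_n]=\E p_n(S')$, where
\[
p_n(s)=nL\,\P\bigl(u_1>t(u_1+s),\ u_1+s\ge\Lambda_n/2\bigr)\le\frac{2mL}{t\Lambda_n}.
\]
If $s_n/L\to\rho$, then $s_n\ge\Lambda_n/2$ for large $n$, and
\[
p_n(s_n)=nL\,\P\Bigl(U>\frac{nts_n}{1-t}\Bigr)\to\frac{1-t}t.
\]
Since $S'/L\to\rho$ in probability, bounded convergence gives $L\,\E M_t\to(1-t)/t$. Finally, $\E M_t=n\P(w_1>t)$, and $0\le M_t-\one_{\{w_{\max}>t\}}\le M_t(M_t-1)$. Both limits follow. \qed

\subsection{The regression risk}\label{app:sq}

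We prove Theorem~\ref{thm:sq}, using the Laplace representation of the weights from~\cite{MS}. Constants $C$ may depend on $x$ and on the law of $(X,Y)$. Put $\varepsilon=Y-f(x)$, $\varepsilon_i=Y_i-f(x)$, and
\[
\psi(t)=\E\ee^{-tU},\qquad\chi_1(t)=\E[\varepsilon^2U^2\ee^{-tU}],\qquad\chi_2(t)=\E[\varepsilon U\ee^{-tU}].
\]
The identity $z^{-2}=\int_0^\infty t\ee^{-tz}dt$ gives $\E[w_1^2\varepsilon_1^2]=\int_0^\infty t\psi^{n-1}\chi_1\,dt$. By $C_{\rm Growth}$ this is finite for $n=n_0$, hence for all $n\ge n_0$. As $\chi_1$ is nonincreasing, it is finite at every $t>0$. The product $w_1w_2\varepsilon_1\varepsilon_2$ is integrable for $n\ge n_0$, so Fubini's theorem gives
\begin{equation}\label{laplace}
\E(\hat f_n(x)-f(x))^2=n\int_0^\infty t\psi^{n-1}\chi_1\,dt+n(n-1)\int_0^\infty t\psi^{n-2}\chi_2^2\,dt.
\end{equation}

\noindent\emph{Behavior as $t\to0$.} By regularity,
\begin{equation}\label{psi}
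1-\psi(t)=t\int_0^\infty\ee^{-tu}\P(U>u)\,du\sim\rho\,t\ln(1/t).
\end{equation}
By $C_{\rm Local}$, $u\,\E[\varepsilon^2;U>u]\to\rho\sigma^2(x)$. With $\chi_1(1)<\infty$, this shows that $\E[\varepsilon^2\min(U,1)^2]<\infty$, and that $h_2(u)=u\,\E[\varepsilon^2;U>\max(u,1)]$ is bounded. Separating the event $U\le1$ and integrating by parts on its complement,
\begin{equation}\label{chi1}
t\chi_1(t)=O(t)+\int_0^\infty(2-s)\ee^{-s}h_2(s/t)\,ds\to\rho\sigma^2(x).
\end{equation}
Next let $h(u)=\E[\varepsilon;U>u]$. Then $|h(u)|\le C/u$ for all $u>0$. For $u\ge1$ this is the Cauchy--Schwarz inequality, and for $u<1$ it follows from $\E[|\varepsilon|\min(U,1)]<\infty$. Also
\[
\kappa_n=\int_0^nh(u)\,du,\qquad \chi_2(t)=\int_0^\infty(1-tu)\ee^{-tu}h(u)\,du.
\]
Since $\int_0^\infty|(1-s)\ee^{-s}-\one_{\{s\le1\}}|\,ds/s<\infty$, the difference $\chi_2(t)-\int_0^{1/t}h$ is bounded. Therefore
\begin{equation}\label{chi2}
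|\chi_2(t)-\kappa_n|\le C(1+|\ln(nt)|)\qquad(t>0).
\end{equation}

\noindent\emph{The range $t>n^{-1/2}$.} By Cauchy--Schwarz, $\chi_2^2\le\psi\chi_1$. So this range contributes to Eq.~\eqref{laplace} at most
\[
n^2\,\psi(n^{-1/2})^{n-n_0}\int_0^\infty t\psi^{n_0-1}\chi_1\,dt=O(n^2\ee^{-\sqrt n}).
\]

\noindent\emph{The range $t\le n^{-1/2}$.} Substitute $t=s/(\rho nL)$, and set $q_n(s)=\psi(t)^{n-2}\one_{\{t\le n^{-1/2}\}}$. By Eq.~\eqref{psi}, $q_n(s)\to\ee^{-s}$. Since $\ln(1/t)\ge L/2$ in this range, $q_n(s)\le\ee^{-s/4}$ for all $s$ when $n$ is large. By Eq.~\eqref{chi1} and dominated convergence, the first term of Eq.~\eqref{laplace} contributes
\[
\frac1{\rho L}\int_0^\infty t\chi_1(t)\,\psi(t)\,q_n(s)\,ds=\frac{\sigma^2(x)+o(1)}L.
\]
The second contributes $(1-1/n)(\rho L)^{-2}\int_0^\infty sq_n(s)\chi_2(t)^2ds$. Equation~\eqref{chi2} gives $|\chi_2(t)-\kappa_n|\le C(\ln L+|\ln s|)$ for large $n$. By Minkowski's inequality,
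\[
\Bigl(\int_0^\infty sq_n(s)\chi_2(t)^2ds\Bigr)^{1/2}=(1+o(1))|\kappa_n|+O(\ln L).
\]
The square is $(1+o(1))\kappa_n^2+o(L)$, because $2|\kappa_n|\ln L\le\kappa_n^2/\sqrt L+\sqrt L(\ln L)^2$. This proves Eq.~\eqref{sq}. \qed

\medskip
\noindent\emph{Comparison with the hypotheses of~\cite{MS}.} Continuity of $f$ and $\sigma$ at $x$ implies $C_{\rm Local}$. Their remaining hypotheses include $\E|X|^2<\infty$ and growth conditions equivalent to $\E[Y^2\min(U,1)^2]<\infty$. The first gives $\P(U<s)\le Cs^{2/d}$, so $U^*=\max_{2\le i\le n}U_i$ satisfies $\E[(U^*)^{-2}]<\infty$ when $n>d+1$. Since $w_1\le\min(U_1,1)\max(1,1/U^*)$, independence yields $C_{\rm Growth}$.

\subsection{General losses}\label{app:loss}

We prove Theorem~\ref{thm:loss}. We first enclose the excess risk between Lipschitz functions, by the standard device of bounding a derivative of a concave function by difference quotients. We then separate the nearest neighbor from the other points by ordering the weights, as in the series representation of stable laws~\cite{LWZ}.

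\medskip
\noindent\emph{Step 1: Lipschitz bounds for the excess risk.}
Let $\Delta=\sum_iw_i\ell_{Y_i}-r_x$, so that $\hat a=\hat a_n(x)$ minimizes $e_x+\Delta$. For $g\in C(A)$, $s>0$ and $\lambda\in[1/2,2]\setminus\{1\}$, define
\[
G(s,g)=\min_{a\in A}\,[s\,e_x(a)+g(a)],\qquad\Phi_\lambda(g)=\frac{G(\lambda,g)-G(1,g)}{\lambda-1}.
\]
Evaluating at $\hat a$ gives $G(\lambda,\Delta)\le G(1,\Delta)+(\lambda-1)e_x(\hat a)$. Hence
\begin{equation}\label{sandwich}
\Phi_{\lambda_+}(\Delta)\le e_x(\hat a)\le\Phi_{\lambda_-}(\Delta)\qquad\text{for }\lambda_-<1<\lambda_+.
\end{equation}

\begin{lemma}\label{lem:Phi}
Put $b=2/|\lambda-1|$ and $G(\infty,g)=\min_{A_x^*}g$.
\begin{itemize}
\item[(i)] $\Phi_\lambda$ is $b$-Lipschitz, $\Phi_\lambda(0)=0$, and $0\le\Phi_\lambda\le\Phi_{1/2}\le1$.
\item[(ii)] $w\mapsto\Phi_\lambda(wg)$ is nondecreasing on $[0,\infty)$.
\item[(iii)] $s\,\Phi_\lambda(g/s)\to0$ as $s\to\infty$, uniformly for $g$ in any compact subset of $C(A)$.
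\item[(iv)] $I_\lambda(g):=\int_0^1\Phi_\lambda(wg)\,dw/w^2$ is at most $3\|g\|$, and tends to $G(\infty,g)-G(1,g)$ as $\lambda\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $G$ is $1$-Lipschitz in $g$, and $G(s,0)=0$. In $s$ it is concave with slopes in $[0,1]$, since $0\le e_x\le1$. This gives (i). By homogeneity,
\begin{equation}\label{homog}
\Phi_\lambda(g/s)=\frac{G(\lambda s,g)-G(s,g)}{(\lambda-1)s}.
\end{equation}
This is the slope of a concave function between $s$ and $\lambda s$, so it is nonincreasing in $s$. This gives (ii).

We have $-\|g\|\le G(s,g)\le G(\infty,g)\le\|g\|$. A minimizer $a_s$ for $G(s,g)$ satisfies $e_x(a_s)\le2\|g\|/s$, so its cluster points as $s\to\infty$ lie in $A_x^*$. As $G(s,g)\ge g(a_s)$, it follows that $G(s,g)\to G(\infty,g)$. By Eq.~\eqref{homog}, $s\Phi_\lambda(g/s)\to0$ for each $g$. These functions of $g$ are all $b$-Lipschitz, so (iii) follows.

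Finally, substitute $w=1/s$ and use Eq.~\eqref{homog}. The result is a Frullani integral:
\[
I_\lambda(g)=\frac1{\lambda-1}\lim_{v\to\infty}\Bigl(\int_v^{\lambda v}-\int_1^\lambda\Bigr)G(s,g)\frac{ds}s
=\frac1{\lambda-1}\int_1^\lambda\bigl(G(\infty,g)-G(s,g)\bigr)\frac{ds}s.
\]
It is at most $2\|g\|\ln\lambda/(\lambda-1)\le4\ln(2)\|g\|$, and (iv) follows.
\end{proof}

\noindent\emph{Step 2: making the labels independent of the inputs.}
On a Polish space, optimal couplings for a continuous nonnegative cost can be chosen measurably in the pair of marginals, when the optimal costs are finite~\cite[Corollary~5.22]{Villani}. We may therefore enlarge the probability space so that the triples $(X_i,Y_i,\zeta_i)$ are i.i.d.\ and, given $X_i=z$, the pair $(\ell_{Y_i},\zeta_i)$ is an optimal coupling of $Q_z$ and $Q_x$. The conditional law of $\zeta_i$ is $Q_x$ for every $z$, so $\zeta_i$ is independent of $X_i$. Put
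\[
\xi_i=\zeta_i-r_x,\qquad\eta_i=\ell_{Y_i}-\zeta_i.
\]
Both have norm at most $1$. Also $\E\xi_i=0$ and $\E[\|\eta_i\|\mid X_i]=\omega(x,X_i)$.

Order the sample so that $u_{(1)}>\dots>u_{(n)}$; ties have probability zero. The reordered $\xi_{(i)}$ are still i.i.d.\ and independent of all the inputs. We obtain
\begin{equation}\label{decomp}
S\Delta=u_{(1)}\xi_{(1)}+R_2+D,\qquad R_k=\sum_{i\ge k}u_{(i)}\xi_{(i)},\qquad D=\frac1n\sum_{i=1}^nU_i\eta_i.
\end{equation}

\noindent\emph{Step 3: the remainder.}

\begin{lemma}\label{lem:R}
If $\Gamma<\infty$, then $\E\|R_2\|\le m(1+4\Gamma)$, and the sequence $R_2$ (indexed by $n$) is tight in $C(A)$ and uniformly integrable. If $K<\infty$, then $\E\|D\|\le K$, and $D$ is tight and uniformly integrable.
\end{lemma}

\begin{proof}
We have $\E\|U_1\eta_1\|=K$. Averages of integrable i.i.d.\ vectors in a separable Banach space converge in $L^1$ (the vector law of large numbers, see~\cite[Chapter~7]{LT}). This proves the claims about $D$.

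Let $\alpha_j=j\delta_j=\E\|\xi_1+\dots+\xi_j\|$, with $\alpha_0=0$. This sequence is subadditive and satisfies $\alpha_j\le j$. It is nondecreasing by Jensen's inequality. Writing $u_{(i)}=\int_0^\infty\one_{\{N(t)\ge i\}}dt$, we get $R_k=\int_0^\infty\sum_{i=k}^{N(t)}\xi_{(i)}\,dt$. Conditioning on the inputs,
\[
\E\|R_k\|\le\int_0^\infty\E[\alpha_{N(t)};N(t)\ge k]\,dt.
\]
We bound the integrand in two ways using Eq.~\eqref{count}. First, $\alpha_N\le(1+N/j)\alpha_j$, where we take $j=\lceil m/t\rceil$. Second, $\alpha_N\one_{\{N\ge k\}}\le N(N-1)/(k-1)$ for $k\ge2$. Thus, for all $n$,
\[
\E\|R_k\|\le\tau_k:=\int_0^\infty\min\Bigl\{2\alpha_{\lceil m/t\rceil},\frac{m^2}{(k-1)t^2}\Bigr\}dt.
\]
Splitting the integral at $t=m$ gives
\[
\tau_2\le2m\sum_{j\ge2}\frac{\alpha_j}{j(j-1)}+m\le m(1+4\Gamma).
\]
By dominated convergence, $\tau_k\to0$.

For fixed $k$, the sum $R_2-R_k$ is tight: each $u_{(i)}$ is tight by Eq.~\eqref{count}, and each $\xi_{(i)}$ has a fixed law on a Polish space. It is uniformly integrable, because its norm is at most $ku_{(2)}$ and $\P(u_{(2)}>t)\le m^2/t^2$. It lies within $\tau_k$ of $R_2$ in $L^1$, uniformly in $n$. In a separable Banach space, both properties are preserved under such uniform approximation.
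\end{proof}

\noindent\emph{Step 4: only the nearest neighbor matters.}
Fix $\lambda$, and let
\[
\Theta_n=S\,\bigl|\Phi_\lambda(\Delta)-\Phi_\lambda(w_{\max}\xi_{(1)})\bigr|.
\]
By Eq.~\eqref{decomp}, $\Theta_n\le b\|R_2+D\|$, so $\Theta_n$ is uniformly integrable. The vectors $S\Delta$ and $Sw_{\max}\xi_{(1)}=u_{(1)}\xi_{(1)}$ are tight, and $S\to\infty$ in probability. By Lemma~\ref{lem:Phi}(iii), both $S\Phi_\lambda(\Delta)$ and $S\Phi_\lambda(w_{\max}\xi_{(1)})$ tend to zero in probability. Hence $\E\Theta_n\to0$, and
\begin{equation}\label{replace}
\E\bigl[|\Phi_\lambda(\Delta)-\Phi_\lambda(w_{\max}\xi_{(1)})|;\Omega_n\bigr]\le\frac{2\,\E\Theta_n}{\Lambda_n}=o(1/L).
\end{equation}

\noindent\emph{Step 5: the limit.}
The function $\varphi(w)=\E\Phi_\lambda(w\xi_1)$ is continuous and nondecreasing, with $\varphi(0)=0$. By Tonelli's theorem and Lemma~\ref{lem:Phi},
\begin{equation}\label{phiint}
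\int_0^1\frac{1-t}t\,d\varphi(t)=\int_0^1\frac{\varphi(w)}{w^2}\,dw=\E I_\lambda(\xi_1)\le3,\qquad\text{so}\qquad\int_0^1\frac{d\varphi(t)}t\le4.
\end{equation}
Since $\xi_{(1)}$ is independent of the inputs,
\begin{equation}\label{mainterm}
\E[\Phi_\lambda(w_{\max}\xi_{(1)});\Omega_n]=\int_0^1\P(w_{\max}>t,\ \Omega_n)\,d\varphi(t).
\end{equation}
The integrand times $L$ tends to $(1-t)/t$ by Theorem~\ref{thm:weights}, and is at most $2mL/(t\Lambda_n)$ by Eq.~\eqref{Mt}. Dominated convergence, Eq.~\eqref{replace} and $\P(\Omega_n^c)=o(1/L)$ give
\begin{equation}\label{transfer}
L\,\E\Phi_\lambda(\Delta)\to J_\lambda(x):=\E I_\lambda(\xi_1).
\end{equation}
Now $G(\infty,\xi_1)=\min_{A_x^*}\zeta_1-\min_Ar_x$ and $G(1,\xi_1)=\min_A\zeta_1-\min_Ar_x$. By Lemma~\ref{lem:Phi}(iv) and bounded convergence, $J_\lambda(x)\to c(x)$ as $\lambda\to1$. With Eq.~\eqref{sandwich}, this proves Eq.~\eqref{point}.

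\medskip
\noindent\emph{Step 6: the bound at finite $n$.}
Take $\lambda=1/2$, so $b=4$. Use Lemma~\ref{lem:S}(i) on $\Omega_n^c$, Lemma~\ref{lem:R} in Eq.~\eqref{replace}, and Eqs.~\eqref{Mt} and~\eqref{phiint} in Eq.~\eqref{mainterm}. The result is
\begin{equation}\label{dom}
\E\Phi_{1/2}(\Delta)\le\frac3{\Lambda_n}+\frac{8\,(m(1+4\Gamma)+K)}{\Lambda_n}+\frac{8m}{\Lambda_n}.
\end{equation}
By Eq.~\eqref{sandwich}, this proves Eq.~\eqref{finite}. \qed

\subsection{Classifiers}\label{app:class}

We prove Theorem~\ref{thm:class}. If $A_x^*=A$, both sides of Eq.~\eqref{point} vanish. Otherwise let $\gamma$ be the least positive value of $e_x$. When $\|g\|\le\gamma/4$, we have $G(s,g)=G(\infty,g)$ for all $s\ge1/2$, and so $\Phi_\lambda(g)=0$.

Keep the coupling of Step~2, and put $\Delta^0=\sum_iw_i\xi_i$. Since $A$ is finite, $\Gamma<\infty$. Steps~4 and~5, with $D$ replaced by $0$, give $L\,\E\Phi_\lambda(\Delta^0)\to J_\lambda(x)$. Moreover,
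\[
\P(\|\Delta^0\|>\gamma/8)\le\P(\Omega_n^c)+\P\bigl(u_{(1)}+\|R_2\|>\gamma\Lambda_n/16\bigr)=O(1/L),
\]
by Eq.~\eqref{count}, Lemma~\ref{lem:R} and Markov's inequality.

Let $Z_i=U_i\|\eta_i\|$. Since $\|\eta_i\|\le1$, for every $\epsilon>0$
\[
u\P(Z_1>u)\le u\P(U>u/\epsilon)+\frac u\epsilon\,\E[\omega(x,X);U>u]\le m\epsilon+o(1)\qquad(u\to\infty).
\]
So Lemma~\ref{lem:S}(ii) applies with $\theta=0$. On $\Omega_n$ we have $\|\Delta-\Delta^0\|\le2\sum_iZ_i/(n\Lambda_n)$. Hence $\P(\|\Delta-\Delta^0\|>\epsilon)=o(1/L)$ for every $\epsilon>0$. For $\epsilon\le\gamma/8$,
\[
\E|\Phi_\lambda(\Delta)-\Phi_\lambda(\Delta^0)|\le\P(\|\Delta-\Delta^0\|>\epsilon)+b\epsilon\,\P(\|\Delta^0\|>\gamma/8).
\]
Multiply by $L$, let $n\to\infty$, and then let $\epsilon\to0$. This gives Eq.~\eqref{transfer}, and Eq.~\eqref{point} follows as before.

It remains to check the hypothesis almost everywhere. Choose a sequence $(Q^j)$ that is dense, for the Wasserstein distance $W$, among the laws on $[0,1]^A$. For $\mu$-almost every $x$ and all $j$, the $\mu$-average of $z\mapsto W(Q_z,Q^j)$ over $B(x,r)$ tends to $W(Q_x,Q^j)$. At such a point, the triangle inequality gives
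\[
\limsup_{r\to0}\E[\omega(x,X)\mid X\in B(x,r)]\le2\inf_jW(Q_x,Q^j)=0.
\]
This completes the proof. \qed

\subsection{The integrated risk}\label{app:global}

We now let $x$ vary, and assume $C_{\rm Supp}$. We write $|E|$ for the Lebesgue measure of a set $E$. The first lemma lets us integrate pointwise limits, and the second bounds the influence of one observation.

\begin{lemma}\label{lem:int}
The integral $\int(L/\Lambda_n)\,d\mu$ is bounded by a constant depending only on $d$ and the diameter of $\Sigma$. Assume in addition $C_{\rm Pos}$ or $C_{\rm Mass}$. If $0\le h_n\le C(1+K)L/\Lambda_n$ and $h_n\to h$ $\mu$-almost everywhere, with $h$ bounded, then $\int h_n\,d\mu\to\int h\,d\mu$. The same holds with $K_f$ in place of $K$.
\end{lemma}

\begin{proof}
Let $s_u=(V_du)^{-1/d}$ and $\rho_u(x)=u\,\mu(B(x,s_u))$, and let $\Sigma_u$ be the closed $s_u$-neighborhood of $\Sigma$. Since $\Lambda_n\ge\int_1^n\rho_u\,du/u$, Jensen's inequality gives
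\begin{equation}\label{jensen}
\frac L{\Lambda_n(x)}\le\frac1L\int_1^n\frac1{\rho_u(x)}\,\frac{du}u.
\end{equation}
Partition $\R^d$ into half-open cubes $T$ of diameter $s_u$. Then $1/u=c_d|T|$ with $c_d=V_dd^{d/2}$, and $T\subset B(x,s_u)$ for $x\in T$. So, for any Borel set $E$,
\begin{equation}\label{cubes}
\int_E\frac{d\mu}{\rho_u}\le c_d\sum_{T:\,\mu(T)>0}|T|\,\frac{\mu(E\cap T)}{\mu(T)}.
\end{equation}
These cubes lie in $\Sigma_u$. For $u\ge1$ the right side is therefore at most $c_d|\Sigma_1|$, which proves the first claim.

Under $C_{\rm Mass}$, the ratio $L/\Lambda_n$ is bounded on $\Sigma$ uniformly in $n$, and dominated convergence proves the second claim.

Assume $C_{\rm Pos}$, and fix $\epsilon>0$. The cubes with $\mu(T)\ge\epsilon|T|$ contribute at most $\mu(E)/\epsilon$ to the sum in Eq.~\eqref{cubes}. In each remaining cube, $\rho\le2\epsilon$ on at least half of the volume. So those cubes contribute at most $2|\Sigma_u\cap\{\rho\le2\epsilon\}|$, which tends to $2|\Sigma\cap\{\rho\le2\epsilon\}|$ as $u\to\infty$. By Egorov's theorem, choose $E$ with $\mu(E)\le\epsilon^2$ such that $h_n\to h$ uniformly outside $E$. By Eq.~\eqref{jensen},
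\[
\limsup_{n\to\infty}\int_E\frac L{\Lambda_n}\,d\mu\le c_d\bigl(\epsilon+2|\Sigma\cap\{\rho\le2\epsilon\}|\bigr).
\]
The right side tends to $0$ with $\epsilon$, because $\rho>0$ almost everywhere on $\Sigma$. Since $K$ and $h$ are bounded, the claim follows. Nothing changes if $K$ is replaced by $K_f$.
\end{proof}

\begin{lemma}\label{lem:infl}
Let $v=V_d\operatorname{diam}(\Sigma)^d$. For all $X_1,\dots,X_n\in\Sigma$ and all $i$,
\[
\int w_i\,d\mu\le\beta_n:=\frac{1+v\|\rho\|_\infty L}n.
\]
\end{lemma}

\begin{proof}
For $x\in\Sigma$, every $U_j$ is at least $1/v$, so $w_i(x)\le vU_i/n$. Hence $\mu\{x:w_i(x)>t\}\le\min\{1,v\|\rho\|_\infty/(nt)\}$. Integrate over $0<t<1$, splitting at $1/n$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:global}.}
Write $\Phi_{\lambda,x}$ and $\Delta(x)$ to show the dependence on $x$, and set
\[
F_{n,\lambda}=\int\Phi_{\lambda,x}(\Delta(x))\,\mu(dx).
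\]
By Eq.~\eqref{sandwich}, $F_{n,\lambda_+}\le\mathcal E_n\le F_{n,\lambda_-}$. By Lemma~\ref{lem:Phi}(i) and Eq.~\eqref{dom}, for $\mu$-almost every $x$,
\begin{equation}\label{dom2}
\E\Phi_{\lambda,x}(\Delta(x))\le C(1+K(x))/\Lambda_n(x).
\end{equation}

Deleting observation $i$ moves the weighted average $\sum_jw_j(x)\ell_{Y_j}$ by at most $w_i(x)$ in norm. Replacing it by another observation therefore moves $\Delta(x)$ by at most $w_i(x)+w_i'(x)$, where $w_i'$ is the new weight. By Lemma~\ref{lem:infl}, $F_{n,\lambda}$ changes by at most $2b\beta_n$. McDiarmid's inequality~\cite{McD} gives
\begin{equation}\label{mcd}
\P\bigl(|F_{n,\lambda}-\E F_{n,\lambda}|>t\bigr)\le2\exp\Bigl(-\frac{t^2}{2nb^2\beta_n^2}\Bigr),
\end{equation}
without the leading factor $2$ for a one-sided deviation. Part (b) follows from Eqs.~\eqref{dom2} and~\eqref{mcd} with $\lambda=1/2$, and the first claim of Lemma~\ref{lem:int}.

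For (a), Eqs.~\eqref{transfer} and~\eqref{dom2} and Lemma~\ref{lem:int} give $L\,\E F_{n,\lambda}\to\int J_\lambda\,d\mu$. With $t=n^{-1/4}$, the bound in Eq.~\eqref{mcd} is summable in $n$. By the Borel--Cantelli lemma, almost surely $LF_{n,\lambda}\to\int J_\lambda\,d\mu$ for every rational $\lambda\in[1/2,2]\setminus\{1\}$. Finally, $0\le J_\lambda\le3$ and $J_\lambda\to c$ as $\lambda\to1$. Letting $\lambda_\pm\to1$ proves both limits. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:globalsq}.}
We have $|\kappa_n|\le K_f<\infty$ almost everywhere. By Theorem~\ref{thm:sq}, $h_n(x)=L\,\E(\hat f_n(x)-f(x))^2$ tends to $\sigma^2(x)$ almost everywhere. Lemma~\ref{lem:S}(i) and Eq.~\eqref{Mt} give
\[
\E\sum_iw_i^2\le\P(\Omega_n^c)+\int_0^12t\,\E[M_t;\Omega_n]\,dt\le\frac{3+4m}{\Lambda_n}.
\]
Splitting on $\Omega_n$ in the same way,
\[
\E\sum_iw_i|f(X_i)-f(x)|\le\frac{6\|f\|_\infty+2K_f(x)}{\Lambda_n}.
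\]
The mean squared error equals $\E\sum_iw_i^2\sigma^2(X_i)+\E(\sum_iw_i(f(X_i)-f(x)))^2$. As $f$ and $\sigma$ are bounded, $h_n\le C(1+K_f)L/\Lambda_n$. Lemma~\ref{lem:int} proves the first claim.

For the second, clip the labels to $[-n^{1/p},n^{1/p}]$. Let $\tilde f_n$ be the resulting estimator, and let $\tilde F_n=\int(\tilde f_n-f)^2d\mu$. Since $\sum_i\P(|Y_i|>i^{1/p})<\infty$, almost surely $\tilde f_n=\hat f_n$ for all large $n$. By Jensen's inequality and Lemma~\ref{lem:infl},
\[
\E\int(\tilde f_n-\hat f_n)^2d\mu\le n\beta_n\,\E[Y^2;|Y|>n^{1/p}]=O(Ln^{2/p-1})=o(1/L).
\]
Minkowski's inequality and the first claim then give $L\,\E\tilde F_n\to\E\sigma^2(X)$. Replacing one observation changes $\tilde F_n$ by $O(n^{2/p}\beta_n)$. By McDiarmid's inequality,
\[
\P\bigl(|\tilde F_n-\E\tilde F_n|>L^{-2}\bigr)\le2\exp\bigl(-n^{1-4/p}/(CL^6)\bigr).
\]
This is summable because $p>4$, and the Borel--Cantelli lemma finishes the proof. \qed

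\subsection{An example with unbounded support}\label{app:tail}

Let $d=1$, $\rho(z)=(1+z)^{-2}$ for $z\ge0$, and $f(z)=\min\{1,\max(0,z-1)\}$, with independent standard Gaussian noise. Then $K_f\le1/2$. By Theorem~\ref{thm:sq}, $L\,\E(\hat f_n(x)-f(x))^2\to1$ for every $x>0$. By Fatou's lemma, the test points in $[0,L)$ contribute at least $(1-o(1))/L$ to the expected integrated error.

Now take $x\in[L,2L]$, with $n$ large. Separating the inputs within distance $x/2$ of $x$, where $\rho\le4/x^2$, we find
\[
\Lambda_n(x)\le\frac1x+\frac{4(1+\ln(nx))}{x^2}\le\frac6L,\qquad\P\bigl(\max_iu_i>1\bigr)\le\frac4{L^2}.
\]
By Markov's inequality, $S\le12/L$ with probability at least $1/2-o(1)$. With probability $1-o(1)$, at least $n/3$ inputs lie in $[0,1]$, and each of them has $U_i\ge1/(4L)$. So, with probability at least $1/3$, these inputs carry a total weight of at least $1/144$.

Since $f\le1$, $f=0$ on $[0,1]$ and $f(x)=1$, the mean squared error at $x$ is at least $144^{-2}/3$, uniformly for $x\in[L,2L]$. This interval has mass equivalent to $1/(2L)$. Therefore
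\[
\liminf_{n\to\infty}\ \ln(n)\,\E\int(\hat f_n-f)^2d\mu>1=\E\sigma^2(X).
\]

\end{document}
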